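# What Does DeconvNet Recover Through Max-Pooling? A 1/f Law and a Sharp Threshold for Image Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random convolutional network, the deconvolutional network (DeconvNet) visualization shows the input only when the network contains max-pooling. This has been explained as approximate image recovery. We ask which image is actually produced, and answer the question for a random three-layer network with circular convolutions whose filters span the image. DeconvNet keeps every Fourier phase of the input but overwrites the amplitudes. If the amplitude spectrum of a two-dimensional input decays like $f^{-\alpha}$ with $1<\alpha<2$, that of the visualization decays like $1/f$, up to constant factors, at all scales finer than the pooling window. Under global pooling this holds for $1<\alpha<3$. No window size recovers an image with $1<\alpha<2$, whereas global pooling asymptotically recovers images with $\alpha\le1$. The threshold is the classical exponent of natural images. We extend the analysis to guided backpropagation under global pooling and to local filters on homogeneous textures.

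## 1 Introduction

DeconvNet (Zeiler & Fergus, 2014) and guided backpropagation (GBP) (Springenberg et al., 2014) send a rectified signal from a class logit back to the pixels. Their outputs resemble the input and depend little on the class or on the upper layers (Mahendran & Vedaldi, 2016; Adebayo et al., 2018). Nie, Zhang & Patel (2018) explained this by showing that GBP approximately returns the input of a wide random three-layer convolutional neural network (CNN). Later, Sixt et al. (2020) proved a rank-one collapse for related linear propagation rules, and Zheng et al. (2025) extended the one-hidden-layer recovery theorem to isotropic weights and further rules.

Max-pooling is less well understood, although it is the only route by which the input reaches DeconvNet. Nie et al. approximate the event that a unit wins its pooling window by the event that it is active. They conclude that, with a suitable window size, DeconvNet behaves like GBP and GBP is unchanged. They also suggest that the remaining error prevents perfect recovery and causes the texture seen in DeconvNet images. However, a window has only one winner, while half of its units are active on average. The error need not be small.

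Other analyses of random CNNs do not determine this error. Saxe et al. (2011), whose circular-convolution idealization we adopt, study square pooling, and He et al. (2017) compute a wide limit under $\ell_2$ pooling. Gilbert et al. (2017) reconstruct from the pooled *values*, for inputs that are sparse combinations of the filters. DeconvNet sees only the *positions* of the maxima. What image do these positions produce, and does any window size make it the input?

**Our contributions.** We show that DeconvNet applies an input-dependent graph Laplacian to the image (Lemma 1). For filters that span the image, we determine this operator up to constants, with no logarithmic loss. On a power-law image with roughness exponent $H$, it acts as a fractional derivative of order exactly $H$. The exponent therefore cancels, and the output obeys a universal $1/f$ law (Theorem 1). On images at least as rough as $1/f$, large windows give recovery instead (Theorem 2).

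The main step is a bound on near-ties with the maximum of a stationary Gaussian field (Lemma 2). The closest work we know concerns specific self-similar processes: Molchan (1999) relates the location of the maximum of fractional Brownian motion to persistence, and Mönch (2026) studies the local structure of rough fractional Brownian motion at its maximum. The field generated by an image need not be self-similar. Our bound holds in every dimension and assumes only two-sided estimates on second differences.

## 2 DeconvNet with Max-Pooling

In this section, we define the visualization and the classes of images we consider.

### 2.1 Formal Definitions

An image is a function $x:G\to\mathbb R$ with mean zero on $G=\mathbb Z_n^d$. Photographs have $d=2$. The filters have side $p$ and the pooling windows have side $q$, where $2\le q\le p\le n$ and $q$ divides both $p$ and $n$. The patch at $u\in G$ is
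$$y_u=D_ux=(x(u+v))_{v\in\{0,\dots,p-1\}^d}.$$
The windows are $z+\Omega$, with $\Omega=\{0,\dots,q-1\}^d$ and $z\in\mathcal Z=qG$. We call $q=n$ *global pooling*. With $\sigma(a)=\max(a,0)$, the $k$-th logit is
$$f_k(x)=\sum_{i=1}^N\sum_{z\in\mathcal Z}V_{iz,k}\max_{u\in z+\Omega}\sigma(\langle w^{(i)},y_u\rangle),$$
where all weights are independent standard Gaussians.

For a filter $w$, write $X_u=\langle w,y_u\rangle$. The *switch* $\tau_z(w)$ is the maximizer of $X_u$ over $z+\Omega$. This is the usual switch whenever the window contains an active unit. For inactive windows, it is the choice obtained by pooling before the ReLU, which leaves $f_k$ unchanged. Up to normalization, DeconvNet returns
$$s_k^N=\frac{\sqrt{2\pi}}{N|\mathcal Z|}\sum_{i=1}^N\sum_{z\in\mathcal Z}\sigma(V_{iz,k})\,D_{\tau_z(w^{(i)})}^Tw^{(i)}.\tag{1}$$
We measure recovery by $\cos(s,x)=\langle s,x\rangle/(\|s\|\|x\|)$, with Euclidean norms.

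### 2.2 Image Statistics

Represent lags $t\in G$ in $(-n/2,n/2]^d$ and frequencies $\omega\in(2\pi/n)\mathbb Z^d$ in $(-\pi,\pi]^d$. For both, $|\cdot|$ is the maximum norm. Let $\hat x$ be the unitary Fourier transform and $S=|\hat x|^2$.

Natural images have amplitude spectra close to $1/|\omega|$ (Field, 1987), with exponents that vary from image to image (Tolhurst et al., 1992). Fix $\Lambda\ge1$. We call $x$ a *power-law image with exponent $\alpha$* if
$$\Lambda^{-1}\le n^{d/2}|\omega|^\alpha|\hat x(\omega)|\le\Lambda\qquad(\omega\ne0).$$
The phases are arbitrary. The normalization is harmless, because (1) is unchanged when $x$ is multiplied by a positive number.

Real spectra fluctuate, so we also use a weaker condition. Let $\Delta_t^2x=x(\cdot+t)+x(\cdot-t)-2x$. We call $x$ *$H$-rough* if
$$\|\Delta_t^2x\|\le\Lambda|t|^H\ \text{ for all }t,\qquad \|\Delta_t^2x\|\ge\Lambda^{-1}|t|^H\ \text{ for }|t|<q.$$
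For $0<H<2$, a power-law image with $\alpha=d/2+H$ is $H$-rough, with a different $\Lambda$ (Appendix C).

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\Lambda$ and $H$ (or $\alpha$), unless stated otherwise.

## 3 Theoretical Explanations

We first identify the operator that DeconvNet applies. We then analyze it for $p=n$, and finally turn to GBP and to local filters.

### 3.1 A Random Three-Layer CNN with Max-Pooling

Assume the patches in each window are distinct. Let $\mathcal C_u$ be the cone of filters for which $u$ is a maximizer in its window. If $[y_u,y_{u'}]$ is an edge of the convex hull of that window's patches, then $\mathcal C_u\cap\mathcal C_{u'}$ is a facet of both cones, and we set
$$\kappa_{uu'}=\frac{\text{Gaussian surface measure of }\mathcal C_u\cap\mathcal C_{u'}}{\|y_u-y_{u'}\|}.$$
Otherwise we set $\kappa_{uu'}=0$. Thus $\kappa_{uu'}$ is the density of a tie for the maximum between $u$ and $u'$.

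**Lemma 1.** *For every class $k$, we have $\mathbb E\|s_k^N-s\|^2\le\pi p^d/N$, where*
$$s=\frac1{|\mathcal Z|}\sum_{z}s_z,\qquad s_z=\sum_{u,u'\in z+\Omega}\kappa_{uu'}D_u^T(y_u-y_{u'}).\tag{2}$$
*If $p=n$, then*
$$\hat s(\omega)=m(\omega)\hat x(\omega),\qquad m(\omega)=\sum_{u,u'\in\Omega}\kappa_{uu'}\big(1-\cos\omega\cdot(u'-u)\big)\ge0.\tag{3}$$

*Proof.* See Appendix A. □

From now on we study the wide limit $s$. By (3), DeconvNet does not alter the Fourier phases, which are known to carry most of the recognizable content of an image (Oppenheim & Lim, 1981). Mahendran & Vedaldi (2016) compared switches to phases by analogy. Here the connection is exact.

#### 3.1.1 Images Smoother Than 1/f

We work with $p=n$ in either of two regimes:

- **(I)** $0<H<1$, with any window size $q$.
- **(II)** $0<H<2$, with $q=n$.

Write $\tau=\tau_0$. The next lemma bounds the ties at each distance from the switch.

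**Lemma 2.** *Let $x$ be $H$-rough, in regime (I) or (II). For all $u\in\Omega$, $r\ge1$ and $t\in G$,*
$$\sum_{u'\in\Omega:\ r\le|u'-u|<2r}\kappa_{uu'}\lesssim\mathbb P(\tau=u)\,r^{-H},\qquad \big|\mathbb E[X_u-X_{u+t}\mid\tau=u]\big|\lesssim|t|^H.$$

*Proof.* See Appendix B. □

The proof uses a negative feedback. Many ties at distance $r$ force the conditioned field to lie, on average, far below its maximum at that distance. Log-concavity then makes such ties rare. Combined with lower bounds, this gives our main result.

**Theorem 1.** *Let $x$ be $H$-rough, in regime (I) or (II).*

*(a) There is $M=M(d,H,\Lambda)$ such that, for every integer $1\le r\le q/2$,*
$$\sum_{1/(Mr)\le|\omega|\le M/r}|\hat s(\omega)|^2\asymp1.$$

*(b) We have $\|s\|^2\asymp\log q$ and $\langle s,x\rangle\asymp q^H$. In particular, $\cos(s,x)\lesssim(\log q)^{-1/2}$.*

*(c) If $x$ is a power-law image with $\alpha=d/2+H$, then at every frequency*
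$$m(\omega)\asymp|\omega|^H\min(1,q|\omega|)^{2-H}.\tag{4}$$
*Consequently,*
$$|\hat s(\omega)|\asymp(n|\omega|)^{-d/2}\ \text{ for }|\omega|\ge1/q,\qquad \cos(s,x)\asymp\frac{(q/n)^H}{\sqrt{\log q}}.$$

*Proof.* See Appendix C. □

Above the frequency $1/q$, the output exponent does not depend on the input exponent. Every band of a fixed number of octaves receives comparable energy. Fine scales that are faint in the input are therefore amplified, which gives a mechanism for the texture reported by Nie et al.

Part (c) also settles the choice of window for these images. In regime (I), every $q$ gives $\cos(s,x)\lesssim(\log n)^{-1/2}$, and global pooling attains this order.

The upper limit $H=2$ cannot be raised. By (3), $\sqrt m$ is subadditive, so $m(\omega)\lesssim(n|\omega|)^2\max_im(2\pi e_i/n)$. For a power-law image this gives
$$|\hat s(\omega)|\lesssim(n|\omega|)^{2-\alpha}\max_i|\hat s(2\pi e_i/n)|,$$
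which decays faster than $(n|\omega|)^{-d/2}$ when $H>2$.

#### 3.1.2 Images at Least as Rough as 1/f

Let $x^>$ be the part of $x$ with frequencies $|\omega|\ge1/q$.

**Theorem 2.** *Let $p=n$. The following hold as $q\to\infty$, uniformly in $n$ and $x$.*

*(a) For power-law images with fixed $\Lambda$ and fixed $0\le\alpha<d/2$, we have $\cos(s,x)\to1$.*

*(b) If $|\hat x(\omega)|$ is proportional to $\|\omega\|_2^{-d/2}$ for $\omega\neq0$, then*
$$\cos(s,x^>)\to1,\qquad\cos(s,x)=\sqrt{\frac{\log q}{\log n}}+o(1).$$

*Proof.* See Appendix D. □

Consider, for example, two-dimensional images with amplitudes $\|\omega\|_2^{-\alpha}$, where $0\le\alpha<3$. Together, the two theorems show that global pooling recovers them as $n\to\infty$ *if and only if $\alpha\le1$*. Image recovery by DeconvNet thus depends on the statistics of the input, and the $1/f$ spectrum lies exactly at the threshold. At that spectrum, "partial recovery" has a precise meaning: DeconvNet returns the scales finer than its window.

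### 3.2 Extensions to Other Settings

#### 3.2.1 Guided Backpropagation

GBP multiplies each term of (1) by the indicator that the winning unit is active. Since $x$ has mean zero, $\sum_{u\in G}X_u=0$. Under global pooling the winner is therefore almost surely active, and GBP equals DeconvNet. Both theorems then apply to GBP.

Without pooling and with $p=n$, the calculation of Nie et al. shows that the wide limit of GBP is exactly proportional to $x$. For the images of Theorem 1(c), adding global pooling lowers its cosine with the input from $1$ to order $(\log n)^{-1/2}$. Max-pooling can therefore change GBP substantially.

#### 3.2.2 CNNs with Local Filters

Write $s^{(p)}$ for the limit (2) with filter size $p$. Local filters give nearly the same picture when most patches are representative of the whole image.

**Proposition 1.** *Fix $d$, $q$, $\Lambda$, $0<H<1$ and $\eta>0$. There is $\epsilon>0$, independent of $p$ and $n$, with the following property. Let $x$ be $H$-rough. Suppose that, for at least a fraction $1-\epsilon$ of the $z\in\mathcal Z$,*
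$$\frac{p^{-d}\|y_{z+u}-y_{z+u'}\|^2}{n^{-d}\|x(\cdot+u)-x(\cdot+u')\|^2}\in[1-\epsilon,1+\epsilon]\quad\text{for all distinct }u,u'\in\Omega.$$
*Then $\cos(s^{(p)},s^{(n)})\ge1-\eta$.*

*Proof.* See Appendix E. □

The ratio equals one, for instance, for textures of period $p$ when $p$ divides $n$. For fixed $q$ and small enough $\eta$, the band energies in Theorem 1(a) carry over to a rescaling of $s^{(p)}$.

## 4 Examples

We report no numerical experiments. Two inputs that can be checked by hand illustrate the two sides of the threshold.

### 4.1 A Flat Spectrum

Let $p=q=n$, and let $|\hat x|$ be a nonzero constant on $\omega\ne0$. The patches form a regular simplex, so all $\kappa_{uu'}$ with $u\ne u'$ are equal. By (3), $m$ is constant on $\omega\neq0$, and $s$ is exactly proportional to $x$. Perfect recovery through max-pooling is therefore possible.

### 4.2 A Square

Let $d=2$ and let $n$ be even. Take $x$ to be $n^{-1/2}$ times the centered indicator of a square of side $n/2$. The function $\Delta_t^2x$ is $O(n^{-1/2})$ and is supported on $O(n|t|)$ pixels. It is at most $-n^{-1/2}$ at each pixel $v$ inside the square with $v+t$ outside, and there are at least $n|t|/2$ such pixels.

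Hence $x$ is $\frac12$-rough, although its spectrum has zeros. Since $\|x\|\asymp\sqrt n$, Theorem 1(b) gives $\cos(s,x)\asymp\sqrt{q/(n\log q)}$ for $p=n$.

## 5 Conclusions

We determined what the pooling switches of a wide random three-layer CNN show when its filters span the image. They keep the Fourier phases, convert a range of smoother spectra to $1/f$, and recover rougher images when the windows are large. Our results concern one convolutional layer, and they cover local filters only on homogeneous textures. Stacked pooling layers, trained filters and the limiting constant in (4) remain open.

# Appendix

We use the following published results. For the last two, see Vershynin (2018).

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Hargé (2004).** Let $\gamma$ be a standard Gaussian measure, and let $\mu$ be a probability measure with a log-concave density with respect to $\gamma$. Then $\mathbb E_\mu\Psi(w-\mathbb E_\mu w)\le\mathbb E_\gamma\Psi(w)$ for every convex $\Psi$.
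- **Dudley.** A centered Gaussian process has expected maximum at most $C\int_0^\infty\sqrt{\log\mathcal N(a)}\,da$, where $\mathcal N(a)$ is the covering number of its index set in the $L^2$ metric.
- **Sudakov–Fernique.** If every increment of one centered Gaussian process has at least the variance of the corresponding increment of another, then its expected maximum is at least as large.

We also use that the expected maximum of $J$ standard Gaussians is at most $\sqrt{2\log J}$, and is asymptotic to this value when they are independent.

## A Proof of Lemma 1

Let $\varphi$ be the standard Gaussian density, so that $w\varphi(w)=-\nabla\varphi(w)$. The facet $\mathcal C_u\cap\mathcal C_{u'}$ of $\mathcal C_u$ has inward unit normal $(y_u-y_{u'})/\|y_u-y_{u'}\|$. The divergence theorem gives the standard identity
$$\mathbb E[w\mathbf 1_{\mathcal C_u}]=\sum_{u'}\kappa_{uu'}(y_u-y_{u'}).\tag{5}$$
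Both sides vanish if $y_u$ is not a vertex of the convex hull.

Since $V$ is independent of the filters and $\mathbb E\sigma(V_{iz,k})=1/\sqrt{2\pi}$, we get $\mathbb Es_k^N=s$. The vector $s_k^N$ is an average of $N$ independent copies of one random vector. By Jensen's inequality over $z$, its second moment is at most $2\pi\,\mathbb E\sigma(V_{iz,k})^2\,\mathbb E\|w\|^2=\pi p^d$. This proves the variance bound.

For $p=n$, we have $D_u^T(y_u-y_{u'})=x-x(\cdot+u'-u)$. The weights depend only on the distances between patches, so they are the same in every window. Taking Fourier transforms and using $\kappa_{uu'}=\kappa_{u'u}$ gives (3). □

## B Proof of Lemma 2

### B.1 Spectral Estimates

Put $E_t(\omega)=1-e^{i\omega\cdot t}$ and $F_t(\omega)=1-\cos\omega\cdot t$. Define
$$K(t,h)=\sum_\omega SF_tF_h,\qquad K'(t,h)=\sum_\omega S\sin(\omega\cdot t)\sin(\omega\cdot h).$$
Then $K\ge0$ entrywise, $K'$ is positive semidefinite, and $K(t,t)=\frac14\|\Delta_t^2x\|^2$. By Parseval's identity,
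$$\langle y_u-y_{u+t},\,y_u-y_{u+h}\rangle=\sum_\omega SE_t\overline{E_h}=K(t,h)+K'(t,h).\tag{6}$$

Let $0<\rho\le\pi$ and $T=\lceil2\pi/\rho\rceil$. If $|\omega_i|\ge\rho$, summing a geometric series gives $|T^{-1}\sum_{a=1}^T\cos a\omega_i|\le\pi/(T\rho)\le\frac12$. The average of $F_{ae_i}(\omega)^2$ over $a$ is then at least $\frac14$. Hence
$$\sum_{|\omega|\ge\rho}S(\omega)\le\frac4T\sum_{i=1}^d\sum_{a=1}^TK(ae_i,ae_i)\lesssim\rho^{-2H}.\tag{7}$$

Set $b=1$ in regime (I) and $b=2$ in regime (II), and let $\delta=\frac12\min(H/2,b-H)>0$. Say that a function $U(\omega)$ has *size $A$ at scale $r$* if $U(0)=0$ and
$$|U(\omega)|\le A\,\xi^H\min(\xi,1/\xi)^{2\delta},\qquad\xi=r|\omega|.$$
Suppose $U$ has size $A$ at scale $2^i$ and $U'$ has size $A'$ at scale $2^j$. Applying (7) to the shells $|\omega|\asymp2^{-l}$ gives
$$\sum_\omega S|UU'|\lesssim AA'2^{(i+j)H}\sum_l2^{-2\delta(|i-l|+|j-l|)}\lesssim AA'2^{(i+j)H-\delta|i-j|}.\tag{8}$$

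Let $r$ be a positive integer, and let $t,t'\in\mathbb Z^d$ satisfy $|t|,|t'|\le2r$ and $|t-t'|\le\eta r$, with $\eta\le4$. Put $\tilde E_t=E_t-\sum_i(t_i/r)E_{re_i}$. We claim that
$$F_t-F_{t'},\quad\tilde E_t-\tilde E_{t'},\quad\text{and, in regime (I), }E_t-E_{t'}\quad\text{have size }O(\eta^{H/2})\text{ at scale }r.\tag{9}$$
For $\xi\ge1$, each function is $O(\min(1,\eta\xi))=O((\eta\xi)^{H/2})$. For $\xi\le1$, the third is $O(\eta\xi)$. The first two have no linear term in $\omega$ and are $O(\eta\xi^2)$ by Taylor's theorem. The choice of $\delta$ now gives (9). Taking $t'=0$ shows that $F_t$, and $E_t$ in regime (I), have size $O(1)$.

### B.2 Conditioning on the Switch

Fix $u\in\Omega$. The patches in the window are distinct by roughness, and they lie on a sphere. Each is therefore a vertex of their convex hull, so $\pi_u=\mathbb P(\tau=u)>0$. Let $\mathbb P_u$ and $\mathbb E_u$ denote conditioning on $\tau=u$, and put
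$$Y_t=X_u-X_{u+t},\qquad g(t)=\mathbb E_uY_t,\qquad\nu(h)=\kappa_{u,u+h}/\pi_u,$$
with $\nu=0$ outside $\Omega-u$. The conditioning event is the convex cone $\{Y_h\ge0\text{ for all }h\in\Omega-u\}$.

By (5) and (6), $g(t)=\sum_h(K+K')(t,h)\nu(h)$. In regime (II), translation invariance and the symmetry of $\kappa$ make $\nu$ even, so the $K'$ term vanishes. Thus
$$g(t)=\sum_h\Gamma(t,h)\nu(h),\qquad\Gamma=\begin{cases}K+K'&\text{in (I)},\\K&\text{in (II)}.\end{cases}$$

For $j\ge0$ with $2^j\le n/2$, define
$$A_j=\{h\in\Omega-u:2^j\le|h|<2^{j+1}\},\qquad a_j=2^{jH}\nu(A_j),\qquad\bar a_j=\sum_i2^{-\delta|i-j|}a_i.$$
Write $r=2^j$. By (8) and (9), whenever $|t|,|t'|\le2r$ and $|t-t'|\le\epsilon r$,
$$|g(t)|\lesssim r^H\bar a_j,\qquad|g(t)-g(t')|\lesssim\epsilon^{H/2}r^H\bar a_j.\tag{10}$$
Both assertions of the lemma will follow once we show that $a_j\lesssim1$ for all $j$.

### B.3 A Large Gap Makes Ties Rare

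For every nonempty $B\subset A_j$, we claim that
$$\nu(B)\,\mathbb E_u\min_{h\in B}Y_h\le1.\tag{11}$$
Let $\psi(a)=\mathbb P_u(\min_BY\ge a)$ for $a\ge0$. Then $\psi(0)=1$, and $\psi$ is log-concave by Prékopa's theorem.

For each $h\in B$ with $\nu(h)>0$, take a compact subset of the relative interior of the facet $\{Y_h=0\}$. Erect over it an inward slab of thickness $a/\|y_u-y_{u+h}\|$. For small $a$, these slabs are disjoint and lie in $\mathcal C_u\cap\{\min_BY<a\}$. Letting $a\downarrow0$ and then exhausting the facets gives
$$\liminf_{a\downarrow0}\frac{1-\psi(a)}a\ge\nu(B).$$
Concavity of $\log\psi$ now implies $\psi(a)\le e^{-\nu(B)a}$. Integrating over $a$ proves (11).

Next we compare the minimum with the mean. For $0<\epsilon<1$, use a cubic grid to partition $A_j$ into $O(\epsilon^{-d})$ cells whose representatives in $\mathbb Z^d$ have diameter at most $\epsilon r$. Fix a cell $B$ and put
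$$R_t=Y_t-\sum_i(t_i/r)Y_{re_i}.$$
By (8) and (9), under the unconditioned law,
$$\|R_t-R_{t'}\|_{L^2}\lesssim r^H(|t-t'|/r)^{H/2}.$$
Dudley's bound gives $\mathbb E\max_B(-R_t)\lesssim r^H$. Hargé's inequality then gives
$$\mathbb E_u\max_{t\in B}(\mathbb E_uR_t-R_t)\lesssim r^H.$$

Let $\tilde Y_i=Y_{re_i}-g(re_i)$. In regime (I), Hargé's inequality and (8) give $\mathbb E_u|\tilde Y_i|\le\mathbb E|Y_{re_i}|\lesssim r^H$. In regime (II), we have $Y_{re_i}\ge0$, so $\mathbb E_u|\tilde Y_i|\le2g(re_i)\lesssim r^H\bar a_j$. Now write
$$Y_t=g(t)+(R_t-\mathbb E_uR_t)+\sum_i(t_i/r)\tilde Y_i.$$
On $B$, the last sum differs from its value at one fixed point by at most $\epsilon\sum_i|\tilde Y_i|$, and that value has mean zero. Taking the minimum over $B$, then expectations, and using (10), we obtain
$$\max_Bg\le\mathbb E_u\min_BY+Cr^H(1+\epsilon^{H/2}\bar a_j).$$
Multiply by $\nu(B)$, apply (11), and sum over the cells. With $C$ independent of $\epsilon$, this gives
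$$\sum_{h\in A_j}\nu(h)g(h)\le C\big(\epsilon^{-d}+a_j+\epsilon^{H/2}a_j\bar a_j\big).\tag{12}$$

### B.4 Many Ties Force a Large Gap

Define $\Gamma_{ij}=\sum_{t\in A_i,h\in A_j}\nu(t)\nu(h)\Gamma(t,h)$, and define $K_{ij}$ in the same way. By (8),
$$|\Gamma_{ij}|\lesssim a_ia_j2^{-\delta|i-j|}.$$

Roughness gives $K(t,t)\gtrsim r^{2H}$ on $A_j$. By (8) and (9), there is a constant $\epsilon_0>0$ such that $K(t,h)\gtrsim r^{2H}$ whenever $t,h\in A_j$ lie in the same cell of diameter $\epsilon_0r$. There are $O(1)$ such cells, and $K\ge0$ everywhere. The Cauchy–Schwarz inequality therefore gives $K_{jj}\ge c\,a_j^2$ for a constant $c>0$.

To isolate one scale, we use slowly varying exponential weights, as in Combes & Thomas (1973). Fix $j_0$ and $0<\theta\le\delta/2$. Put
$$\lambda_j=2^{-\theta|j-j_0|},\qquad Q=\sum_j\lambda_j^2a_j^2<\infty.$$
By the symmetry of $\Gamma$,
$$\sum_j\lambda_j^2\sum_{h\in A_j}\nu(h)g(h)=\sum_{i,j}\lambda_i\lambda_j\Gamma_{ij}+\frac12\sum_{i,j}(\lambda_i-\lambda_j)^2\Gamma_{ij}.$$
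The first term is at least $cQ$, because $\Gamma-K$ is positive semidefinite and $K\ge0$. Since $(\lambda_i-\lambda_j)^2\le\lambda_i\lambda_j(2^{\theta|i-j|}-1)$, the second term has absolute value at most
$$CQ\sum_{l\in\mathbb Z}(2^{\theta|l|}-1)2^{-\delta|l|}.$$
Fix $\theta$ small enough that this is at most $cQ/2$.

Now insert (12). We have $\sum_j\lambda_j^2\lesssim1$ and $\sum_j\lambda_j^2a_j\lesssim\sqrt Q$. Also $\sum_j\lambda_j^2a_j\bar a_j\lesssim Q$, because $\lambda_j\le2^{\delta|i-j|/2}\lambda_i$. Hence
$$\frac c2Q\le C\big(\epsilon^{-d}+\sqrt Q+\epsilon^{H/2}Q\big).$$
Choosing $\epsilon$ to be a small constant gives $Q\lesssim1$, and so $a_{j_0}\lesssim1$. Since $j_0$ was arbitrary, the lemma follows. □

## C Proof of Theorem 1

We keep the notation of Appendix B, writing $\nu_u$ when $u$ varies. By (3),
$$m(\omega)=\sum_u\pi_u\sum_h\nu_u(h)F_h(\omega).$$
Lemma 2 therefore gives
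$$m(\omega)\lesssim\sum_{1\le2^j<q}2^{-jH}\min(1,2^j|\omega|)^2\lesssim|\omega|^H\min(1,q|\omega|)^{2-H}.\tag{13}$$

**A lower bound on ties.** Fix $u$. Let $w_0$ be a unit vector such that $f(h)=\langle w_0,y_u-y_{u+h}\rangle$ is nonnegative on $\Omega-u$. Suppose $f(t)>0$ for some $t\in\Omega-u$. We claim that
$$\sum_h\nu(h)f(h)\ge\tfrac12\,\varphi\big(2g(t)/f(t)\big).\tag{14}$$

Write $w=Zw_0+w^\perp$. By (5), the left side of (14) is $\mathbb E_uZ$. Under $\mathbb P_u$ and given $w^\perp$, the variable $Z$ is a standard Gaussian conditioned on $Z\ge-\zeta$, where
$$\zeta=\min_{h\in\Omega-u:\,f(h)>0}\frac{\langle w^\perp,y_u-y_{u+h}\rangle}{f(h)}.$$
Its conditional mean is $\varphi(\zeta)/\int_{-\infty}^\zeta\varphi$, which is positive and decreasing in $\zeta$. Positivity gives $\zeta\le\mathbb E_u[Y_t\mid w^\perp]/f(t)$. Since $Y_t\ge0$, Markov's inequality shows that $\zeta\le2g(t)/f(t)$ with probability at least $\frac12$. This proves (14).

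For an integer $1\le r\le q/2$ and any coordinate $i$, at least one of $\pm re_i$ lies in $\Omega-u$. We use such lags below.

**Part (a).** Take $t=\pm re_1\in\Omega-u$, and let $w_0$ be the unit vector along $2y_u-y_{u+t}-y_{u-t}$. By (6),
$$f(h)=K(t,h)/\sqrt{K(t,t)}\ge0,\qquad f(t)\asymp r^H.$$
Lemma 2 and (14) give $\sum_h\nu(h)K(t,h)\gtrsim r^H$. Averaging over $u$ yields
$$\sum_\omega mSF_{re_1}\gtrsim r^H.\tag{15}$$

By (7) and (13), the shell $|\omega|\asymp\rho$ contributes $O(\rho^{-H}\min(1,r\rho)^2)$ to this sum. The frequencies outside $\mathcal B_r=\{1/(Mr)\le|\omega|\le M/r\}$ thus contribute $O(r^H(M^{-H}+M^{H-2}))$. For a large constant $M$, it follows that $\sum_{\mathcal B_r}mS\gtrsim r^H$.

Since $\sum_{\mathcal B_r}S\lesssim r^{2H}$, the Cauchy–Schwarz inequality gives $\sum_{\mathcal B_r}m^2S\gtrsim1$. The matching upper bound follows from (7) and (13).

**Part (b).** The shell $|\omega|\asymp\rho$ contributes $O(\min(1,q\rho)^{4-2H})$ to $\|s\|^2$, so $\|s\|^2\lesssim\log q$. For the reverse inequality, sum (a) over the powers of two $r\le q/2$. Each frequency lies in only $O(1)$ of these bands.

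The same shell contributes $O(\rho^{-H}\min(1,q\rho)^{2-H})$ to $\langle s,x\rangle=\sum mS$. The shells above $1/q$ sum to $O(q^H)$. Those below $1/q$ also sum to $O(q^H)$ in regime (I), and they are empty in regime (II). The lower bound follows from (15) with $r=\lfloor q/2\rfloor$. For this $r$, we also have $\|x\|\ge\frac14\|\Delta_{re_1}^2x\|\gtrsim q^H$, which gives the bound on the cosine.

**Power-law images are rough.** Let $\alpha=d/2+H$ with $0<H<2$. Each shell $|\omega|\asymp\rho$ has $S$-mass $O(\rho^{-2H})$. Since $F_t\lesssim\min(1,|t||\omega|)^2$, we get $K(t,t)\lesssim|t|^{2H}$.

For the lower bound, let $r=|t|=|t_i|\ge1$ and $T=\lceil n/r\rceil$. Consider the $T^d$ distinct frequencies $2\pi a/n$ with $a\in\{1,\dots,T\}^d$. They satisfy $|\omega|\le4\pi/r$. Summing first over $a_i$ shows that the average of $\cos\omega\cdot t$ over them is at most $1/(T\sin(\pi r/n))\le\frac12$. The average of $F_t^2$ is therefore at least $\frac14$. Since $F_t(0)=0$, it follows that $K(t,t)\gtrsim T^dn^{-d}r^{2\alpha}\ge r^{2H}$.

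**Part (c).** Fix $\omega\ne0$ and $u\in\Omega$, and choose $i$ with $|\omega_i|=|\omega|$. Set
$$r=\max\big(1,\lfloor\min(q/2,1/|\omega|)\rfloor\big),\qquad t=\pm re_i\in\Omega-u.$$
Then $r\asymp\min(q,1/|\omega|)$ and $r|\omega|\le\pi$.

Fix a smooth function $0\le\chi\le1$ supported in $(-1,1)^d$ with $\chi(0)=1$. Let $\beta$ be the periodization on $G$ of $h\mapsto\chi(2d(h-t)/r)$. Then $0\le\beta\le1$, $\beta(t)=1$ and $\beta(0)=0$. For $h$ in its support, represented near $t$, we have $r|\omega|/2\le|\omega\cdot h|\le3r|\omega|/2$. Hence
$$F_h(\omega)\gtrsim(r|\omega|)^2\beta(h)\quad\text{for all }h.\tag{16}$$

Since $\hat x$ vanishes only at $0$, Fourier inversion gives a real mean-zero filter $w_1$ with $\langle w_1,y_u-y_{u+h}\rangle=\beta(h)$ for all $h$. At frequencies $\omega'\ne0$ it satisfies
$$|\hat w_1(\omega')|=\frac{|\hat\beta(\omega')|}{n^{d/2}|\hat x(\omega')|}\lesssim|\omega'|^\alpha|\hat\beta(\omega')|.$$
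Let $l=\lceil\alpha\rceil$, and let $\nabla_j$ be the unit difference in coordinate $j$. The function $\nabla_j^l\beta$ is $O(r^{-l})$ and is supported on $O(r^d)$ points. Therefore
$$r^{2\alpha}\|w_1\|^2\lesssim\sum_{\omega'}\big(1+(r|\omega'|)^{2l}\big)|\hat\beta(\omega')|^2\lesssim\|\beta\|^2+r^{2l}\sum_j\|\nabla_j^l\beta\|^2\lesssim r^d.$$
Conversely, $1\le\beta(t)+\beta(-t)\le\|w_1\|\,\|\Delta_t^2x\|$. So $\|w_1\|\asymp r^{-H}$.

Apply (14) with $w_0=w_1/\|w_1\|$. By Lemma 2,
$$\sum_h\nu(h)\beta(h)\ge\tfrac12\|w_1\|\,\varphi\big(2g(t)\|w_1\|\big)\gtrsim r^{-H}.$$
Using (16) and averaging over $u$ gives $m(\omega)\gtrsim r^{2-H}|\omega|^2$. Together with (13), this proves (4). The remaining claims follow from (3), part (b) and $\|x\|\asymp n^H$. □

## D Proof of Theorem 2

For an image $x'$, let $W(x')=\mathbb E\max_{u\in\Omega}\langle w,D_ux'\rangle$. We have $s=\mathbb E[D_\tau^Tw]$, where $\tau$ is the switch of $x$. Hence
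$$\langle s,x'\rangle\le W(x')\le\sqrt{2d\log q}\,\|x'\|,\qquad\langle s,x\rangle=W(x).$$
In particular, $\|s\|\le\sqrt{2d\log q}$. With $x^<=x-x^>$, we also get $\langle s,x^>\rangle\ge W(x)-W(x^<)$. To prove $\cos(s,x^>)\to1$, it therefore suffices to show that
$$W(x)-W(x^<)\ge(1-o(1))\sqrt{2d\log q}\,\|x^>\|.\tag{17}$$
It then follows that $\cos(s,x)=\|x^>\|/\|x\|+o(1)$.

**Part (a).** Here $\|x\|\asymp1$, and the frequencies $|\omega|<\rho$ carry energy $O(\rho^{d-2\alpha})$. Thus $\|x^<\|\to0$ and $W(x^<)=o(\sqrt{\log q})$.

Given $0<\epsilon<\frac12$, fix $\rho$ so that this energy is at most $\epsilon\|x\|^2$. By Parseval's identity,
$$\sum_t\Big|\sum_{|\omega|\ge\rho}S(\omega)e^{i\omega\cdot t}\Big|^2=n^d\sum_{|\omega|\ge\rho}S(\omega)^2\lesssim\rho^{-4\alpha}.$$
The correlation of $X_0$ and $X_t$ therefore exceeds $2\epsilon$ for at most $C_\epsilon$ lags. A greedy selection gives at least $q^d/C_\epsilon$ points of $\Omega$ with pairwise correlations at most $2\epsilon$. The Sudakov–Fernique comparison with independent variables gives
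$$W(x)\ge(1-o(1))\sqrt{1-2\epsilon}\,\sqrt{2d\log q}\,\|x\|.$$
Letting $\epsilon\to0$ proves (17), and hence (a).

**Part (b).** The field is now logarithmically correlated. We use the classical comparison with a branching random walk (cf. Bolthausen et al., 2001; Bramson & Zeitouni, 2012).

Normalize $S(\omega)=n^{-d}\|\omega\|_2^{-d}$. Comparison with an integral gives a constant $c_d>0$ such that
$$\sum_{|\omega|\ge\rho}S(\omega)=c_d\log(1/\rho)+O(1)\qquad(1/n\le\rho\le1).$$
So $\|x^>\|^2=c_d\log q+O(1)$ and $\|x\|^2=c_d\log n+O(1)$. The field generated by $x^<$ has increments of variance $O(|t|^2/q^2)$, so Dudley's bound gives $W(x^<)=O(1)$.

For $t\ne0$, put $S_t(\omega)=n^{-d}\min(\|\omega\|_2^{-d},|t|^d)$, including at $\omega=0$. Its total mass is $c_d\log|t|+O(1)$. Choose $i$ with $|t_i|=|t|$. Along each circle of frequencies in direction $i$, the function $S_t$ is unimodal, so its total variation there is at most twice its maximum. These maxima sum to
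$$O\big(n^{-d}(n/|t|)^{d-1}|t|^d\big)=O(|t|/n).$$
Since $|1-\exp(2\pi\sqrt{-1}\,t_i/n)|\ge4|t|/n$, summation by parts gives $\sum_\omega S_t\cos\omega\cdot t=O(1)$. Therefore
$$\mathbb E(X_u-X_{u+t})^2\ge2\sum_\omega S_tF_t\ge2c_d\log|t|-C.\tag{18}$$

Fix a large even integer $J$ and let $L=\lfloor\log_Jq\rfloor$. Consider the points
$$u=\sum_{l=2}^{L-1}v_lJ^l,\qquad v_l\in\{0,\dots,J/2-1\}^d.$$
They lie in $[0,q/2)^d$. Two points whose highest differing digit has index $l$ are at distance at least $J^l/2$.

Attach an independent $\mathcal N(0,c_d\log J)$ variable to each prefix $(v_{L-1},\dots,v_l)$, and let $B_u$ be the sum over the prefixes of $u$. For two points as above, the increment of $B$ has variance $2c_d(l-1)\log J$. For large $J$, this is at most the lower bound in (18).

Choosing the best child at each level and applying the Sudakov–Fernique inequality, we obtain
$$W(x)\ge\mathbb E\max_uB_u\ge(L-2)\sqrt{c_d\log J}\,(1-\epsilon_J)\sqrt{2d\log J},$$
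where $\epsilon_J\to0$ as $J\to\infty$. Let $q\to\infty$ and then $J\to\infty$. This gives $W(x)\ge(1-o(1))\sqrt{2dc_d}\,\log q$, which proves (17) and hence (b). □

## E Proof of Proposition 1

In this proof, constants may depend on $q$, and $o(1)$ refers to $\epsilon\to0$, uniformly in $x$, $p$ and $n$. Let $\kappa_{uu'}$ denote the weights for full-size filters.

**Continuity of the weights.** By (8), the full-size patches in a window have diameter $O(1)$. Let $u$, $u+t$, $u+h$ be points of $\Omega$ with $t,h\neq0$, and let $0\le\theta\le1$. Since $K'$ is positive semidefinite and $K\ge0$, (6) gives
$$\|y_u-\theta y_{u+t}-(1-\theta)y_{u+h}\|^2\ge\theta^2K(t,t)+(1-\theta)^2K(h,h)\gtrsim1.$$
Up to isometry, these patches therefore belong to a compact family of configurations of $q^d$ distinct points, no three of which are collinear.

For any configuration of distinct points with no three collinear, the weight of the pair $u,u'$ equals
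$$\frac{\mathbb P(X_u\ge X_v\text{ for all }v\mid X_u=X_{u'})}{\sqrt{2\pi}\,\|y_u-y_{u'}\|}.$$
For $v\ne u,u'$, the conditional variance of $X_u-X_v$ is positive. The weight is thus a continuous function of the pairwise distances. It is also homogeneous of degree $-1$.

**Comparison of the two visualizations.** From now on, $y_u$ and $D_u$ refer to filters of side $p$. Define
$$s_z^\circ=(n/p)^{d/2}\sum_{u,u'\in\Omega}\kappa_{uu'}D_{z+u}^T(y_{z+u}-y_{z+u'}).$$
Since $\sum_zD_{z+u}^TD_{z+u}=(p/q)^dI$, we have
$$\sum_zs_z^\circ=(p/q)^d(n/p)^{d/2}s^{(n)}.$$
By Theorem 1(b), the squared norm of this vector is $\gtrsim(p/q)^d|\mathcal Z|$.

Call $z$ good if it satisfies the hypothesis. For good $z$, continuity, homogeneity and compactness give $\|s_z-s_z^\circ\|=o(1)$.

For every $z$, and under any rule for breaking ties between equal patches,
$$\|s_z\|\le\sum_u\|\mathbb E[w\mathbf 1_{\tau_z=u}]\|\le q^d.$$
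Moreover, for each pair $u,u'$, the ratio in the hypothesis has average exactly one over $z$. The good windows contribute at least $(1-\epsilon)^2$ to this average, so the others contribute at most $2\epsilon$. It follows that
$$\sum_{z\text{ not good}}\big(\|s_z\|^2+\|s_z^\circ\|^2\big)\lesssim\epsilon|\mathcal Z|.$$

Each pixel lies in the support of at most $(2p/q)^d$ of the vectors $s_z-s_z^\circ$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_z(s_z-s_z^\circ)\Big\|^2\le(2p/q)^d\sum_z\|s_z-s_z^\circ\|^2=o(1)\,(p/q)^d|\mathcal Z|.$$
So $\sum_zs_z$ agrees with a positive multiple of $s^{(n)}$ up to relative error $o(1)$, which proves the proposition. □
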